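# Exponential lower bounds on the iterative complexity of the Newton-min algorithm with arbitrary damping or with a descent line search

Claude

*Autonomous unpublished manuscript*

The Newton-min algorithm treats the linear complementarity problem (LCP) by applying Newton's method to the equation $\min(x,Mx+q)=0$. Dussault, Frappier and Gilbert proved that its globalization by Harker and Pang may need $n$ iterations in dimension $n$, and they suggested that better stepsizes would not help. For every $n\geqslant 91$, we construct an LCP with a symmetric positive definite matrix and data of polynomial size on which *every* sequence of stepsizes in $(0,1]$ needs at least $2^{n/9-10}$ iterations from the starting point zero. No merit function has to decrease, and the stepsizes may be chosen with knowledge of the solution. On this problem, convergence from zero even requires exponentially many exponentially small steps. On a second symmetric positive definite problem, defined for $n\geqslant 11$, positive stepsizes of any size need at least $2^{n-1}$ iterations from zero, provided that the least-square merit function never exceeds $4^n$ times its initial value. This covers exact line searches. Since $2^n$ well-chosen iterations always suffice for a **P**-matrix, the first bound is optimal up to the constant in the exponent and the second up to a factor $2$.

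Keywords: damping, exponential lower bound, Harker and Pang algorithm, iterative complexity, line search, linear complementarity problem, Newton-min algorithm, semismooth Newton method.

AMS MSC 2020: 49M15, 65K15, 65Y20, 90C33.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for a vector $x$ such that

$$0\leqslant x\perp (Mx+q)\geqslant 0. \tag{1.1}$$

It has exactly one solution for each $q$ when $M$ is a **P**-matrix, that is, when the principal minors of $M$ are positive [6]. Symmetric positive definite matrices have this property. The solutions are the zeros of the first of the two functions

$$F(x):=\min(x,Mx+q)\qquad\text{and}\qquad\Theta(x):=\tfrac12\|F(x)\|^2,$$

the second being the least-square merit function. For an index set $I$, let $x^{(I)}$ be the point satisfying $(Mx^{(I)}+q)_i=0$ for $i\in I$ and $x^{(I)}_i=0$ for $i\notin I$. The Newton-min algorithm moves from $x$ towards $x^{(I)}$, where $I$ collects the indices for which $x_i>(Mx+q)_i$.

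With unit stepsizes, this method converges for **M**-matrices [1, 16], but it can cycle for **P**-matrices [3] and for symmetric positive definite matrices [7]. Harker and Pang [15] proposed to stop slightly beyond the first kink of $F$ met along the direction. Dussault, Frappier and Gilbert [9; proposition 4.4] studied the wider scheme in which a step may end anywhere between the first two kinks. They proved that it takes exactly $n$ iterations on the Fathi problem [11] when started near zero. Their experiments led them to expect that an exact line search obeys the same lower bound and, more generally, that little can be gained from the stepsizes. We know of no larger published lower bound for these methods.

This paper replaces $n$ by an exponential and removes the dependence on the stepsize rule. In the three results below, $M$ is symmetric positive definite, the data are rational and computable in time polynomial in $n$, and the starting point is zero.

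- **Arbitrary damping** (proposition 4.6, the main result). For $n\geqslant91$, there is one problem on which all stepsize sequences in $(0,1]$ need at least $2^{n/9-10}$ iterations. Moreover, any such sequence that yields convergence contains at least $2^{n/9-10}$ consecutive stepsizes whose sum is less than $n/3$.
- **Line searches of any length** (proposition 4.2). For $n\geqslant11$, there is one problem on which all sequences of positive stepsizes that keep $\Theta(x^k)\leqslant4^n\Theta(0)$ need at least $2^{n-1}$ iterations.
- **Well-conditioned matrices** (corollary 4.3). For $n\geqslant11$, the Harker and Pang algorithm with a sufficiently small extra stepsize needs at least $2^{n-1}$ iterations on a problem whose matrix is at distance at most $2\cdot16^{1-n}$ from the identity.

The matrices in the first two results are exponentially ill-conditioned. Our results do not cover a rule that both uses stepsizes larger than one and lets $\Theta$ grow beyond the stated bound. Nor do they cover the modified directions of [10].

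Let us relate these results to earlier work. If each step stops exactly on a kink, the iterates follow the path on which $F(x)$ is a multiple of $F(x^0)$. This is Katzenelson's method [17, 14], from which we take the upper bound $2^n$. Such paths are known to be exponentially long in the worst case [20, 11], and our second problem is a weighted version of Murty's example, itself a relative of the Klee–Minty cube [18]. Among recent results, Chen and Xia [5] show that the least-index pivoting rule is exponential on absolute value equations close to the identity, and Disser and Mosis [8] show that the Lawson–Hanson algorithm is exponential. These are bounds for specific rules. A bound valid for all pivot rules is proved in [2], for the active-set method in convex quadratic *maximization*.

A long path is not sufficient for the main result, because a step is free to leave it. For example, unit steps solve any triangular **P**-matrix problem in at most $n+1$ iterations. We therefore combine the long path with four *gates* that open and close in turn, while the solution requires all of them to be open. Skipping a portion of the path creates a residual, which keeps the next gate closed until the preceding one has closed too. Delaying a switch by making a variable chase moving thresholds is an idea that we borrow from the deceleration lanes of Friedmann [13] and Fearnley [12] for policy iteration.

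Section 2 describes the algorithmic scheme and section 3 builds the two problems. The lower bounds are proved in section 4, and section 5 concludes.

*Notation.* We write $[i:j]$ for the set of integers from $i$ to $j$, $e$ for a vector of ones, and $\mathrm{Id}$ for the identity matrix. The Euclidean norm and the associated matrix norm are denoted by $\|\cdot\|$. Minima and inequalities between vectors are componentwise. We set $w:=Mx+q$, and say that $x$ is *on a kink* if $x_i=w_i$ for some $i$.

## 2 The Newton-min scheme with free stepsizes

Throughout, $M$ is a **P**-matrix and $\bar x$ is the solution to (1.1). The following scheme leaves open both the stepsizes and the treatment of the kinks.

**Algorithm 2.1 (Newton-min scheme with free stepsizes)** The iterate $x^{k+1}$ is obtained from $x^k$ as follows.

1. *Index set.* Choose a set $I_k$ that is *admissible* at $x^k$, meaning that $\{i:x^k_i>w^k_i\}\subseteq I_k\subseteq\{i:x^k_i\geqslant w^k_i\}$.
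2. *Target.* Compute $\hat x^k:=x^{(I_k)}$.
3. *Stepsize.* Choose any $\alpha_k>0$.
4. *New iterate.* $x^{k+1}:=(1-\alpha_k)x^k+\alpha_k\hat x^k$.

A sequence generated in this way is called a *run*. It is *damped* if $\alpha_k\leqslant1$ for all $k$. In each pair $(x_i,w_i)$, the member that is required to vanish at the target is equal to $F_i(x^k)$ at $x^k$, and the step multiplies it by $1-\alpha_k$.

Every set admissible at $\bar x$ has the target $\bar x$, and a set admissible at a point close enough to $\bar x$ is admissible at $\bar x$. Hence a run that converges to $\bar x$, finitely or not, has $\hat x^k=\bar x$ for some $k$.

The Harker and Pang algorithm keeps its iterates off the kinks. It takes $\alpha_k=\check\alpha+\varepsilon_{\rm HP}$, where $\check\alpha\in(0,1)$ is the first stepsize leading to a kink and the extra stepsize $\varepsilon_{\rm HP}>0$ is such that $\Theta$ decreases sufficiently. If no such $\check\alpha$ exists, it takes $\alpha_k=1$. Its iterates thus form a run along which $\Theta$ decreases. Those of the wider scheme [9; algorithm 2.5] form a damped run.

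The next result is classical [17, 14]. We include its proof, since it shows how far the lower bounds could go.

**Proposition 2.2 (upper bound)** *From any $x^0$, some damped run along which $\Theta$ is nonincreasing reaches $\bar x$ in at most $2^n$ iterations.*

Proof. The map $F$ is bijective, because $F(x)=r$ means that $x-r$ solves the LCP with data $(M,q+Mr-r)$. Set $x(\theta):=F^{-1}(\theta F(x^0))$. On the polyhedron where $I$ is admissible, $F$ coincides with an invertible affine map that vanishes at $x^{(I)}$. The values $\theta\in[0,1]$ for which $I$ is admissible at $x(\theta)$ therefore form a closed interval, on which $x(\theta)-x^{(I)}$ is linear in $\theta$. These intervals cover $[0,1]$.

Start with $\theta_0=1$. If $x^k=x(\theta_k)$ with $\theta_k>0$, choose $I_k$ whose interval contains $\theta_k$ and has a left endpoint $\theta_{k+1}<\theta_k$. The stepsize $1-\theta_{k+1}/\theta_k$ leads to $x(\theta_{k+1})$. No index set is chosen twice. $\square$

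In terms of $y:=x-w$ and $y^{(I)}:=x^{(I)}-(Mx^{(I)}+q)$, a run satisfies

$$\{i:y^k_i>0\}\subseteq I_k\subseteq\{i:y^k_i\geqslant0\},\qquad y^{k+1}=(1-\alpha_k)y^k+\alpha_ky^{(I_k)}. \tag{2.1}$$

One additional variable allows us to prescribe $y^0$ while starting at $x^0=0$.

**Lemma 2.3 (starting at zero)** *Let $M\in\mathbb Q^{m\times m}$ be symmetric positive definite, let $q,y^0\in\mathbb Q^m$, and let $n>m$. One can compute in polynomial time a symmetric positive definite $M'\in\mathbb Q^{n\times n}$ and $q'\in\mathbb Q^n$ with the following properties.*

1. *Each damped run on $(M',q')$ started at zero induces a sequence (2.1) for $(M,q)$, started at $y^0$, with the same stepsizes.*
2. *If the $k$th target of the run solves the problem $(M',q')$, then $x^{(I_k)}$ solves the problem $(M,q)$.*
3. *If $y^0$ has no zero component, then zero is not on a kink for $(M',q')$.*

Proof. Let $r:=-y^0-q$. Take an integer $\beta>0$ of polynomial size with $\beta^2>\|r\|\,\|q\|\operatorname{tr}(M^{-1})$, so that $\beta^2>|r^{\mathsf T}x^{(I)}|$ for all $I$. For $n=m+1$, give the new variable the index $0$ and set

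$$M':=\begin{pmatrix}1&-r^{\mathsf T}/\beta\\-r/\beta&M+rr^{\mathsf T}/\beta^2\end{pmatrix},\qquad q':=\begin{pmatrix}-\beta\\-y^0\end{pmatrix}.$$

The Schur complement of the first entry is $M$, so $M'$ is positive definite. At zero, the vector $y$ equals $(\beta,y^0)$. At the target of $\{0\}\cup I$, the variable $x_0=\beta+r^{\mathsf T}x^{(I)}/\beta$ is positive, and the other components of $x$ and $w$ are those of $x^{(I)}$ and $Mx^{(I)}+q$. Hence $y_0$ stays positive along a damped run, the index $0$ is always selected, and the three claims follow. For larger $n$, append variables with $w_i=x_i+1$, which are never selected. $\square$

## 3 The folding problem and the gated problem

Fix an integer $N\geqslant10$ and set

$$\varepsilon:=16^{-N},\qquad T:=\varepsilon^{-3},\qquad H:=T^{N+1},\qquad W:=\operatorname{Diag}(T^N,T^{N-1},\dots,T).$$

Then $N\varepsilon<10^{-10}$, which settles the routine numerical comparisons below. Since $T$ is a perfect square, $W^{1/2}$ and $H^{1/2}$ are rational.

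Let $L$ be the Murty matrix of order $N$, which is lower triangular with ones on the diagonal and twos below it. Define

$$G:=WL+(L-\mathrm{Id})^{\mathsf T}W.$$

The symmetric matrix $W^{-1/2}GW^{-1/2}$ has a unit diagonal and off-diagonal entries $2T^{-|j-l|/2}$. Consequently,

$$\|W^{-1/2}GW^{-1/2}-\mathrm{Id}\|\leqslant\varepsilon. \tag{3.1}$$

We also have $e^{\mathsf T}We\leqslant2T^N$ and, for $u\in\mathbb R^N$,

$$\|W^{-1}(L-\mathrm{Id})^{\mathsf T}Wu\|_\infty\leqslant4\|u\|_\infty/T,\qquad|e^{\mathsf T}Wu|/H\leqslant2\|u\|_\infty/T. \tag{3.2}$$

With $u\in\mathbb R^N$ and $t\in\mathbb R$, we always associate

$$p:=Lu-te-b\quad\text{and}\quad z:=(u,p)\in\mathbb R^{2N},\qquad\text{where } b_j:=32-2^{6-j}.$$

The differences $a_j:=u_j-p_j$ satisfy

$$a_1=t,\qquad a_{j+1}=2^{5-j}-(u_j+p_j). \tag{3.3}$$

When $\min(u,p)=0$, this reads $a_{j+1}=2^{5-j}-|a_j|$, so that the interval $[-32,32]$ is folded into $2^N$ pieces of equal length. We need an approximate form of this fact.

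**Lemma 3.1 (folding)** *Let $\delta\geqslant0$.*

1. *If $\min(|u_j|,|p_j|)\leqslant\delta$ for all $j$, then $\|z\|_\infty\leqslant|t|+32+2N\delta$.*
2. *Let $(u,t)$ and $(u',t')$ satisfy $|t|,|t'|\leqslant32$ and $z,z'\geqslant-\delta e$. Suppose that, for each $j$, either $u_j,u_j'\leqslant\delta$ or $p_j,p_j'\leqslant\delta$. Then $|t-t'|\leqslant2^{6-N}+6N\delta$.*

Proof. We use the identities

$$u_j+p_j=a_j+2p_j=-a_j+2u_j=|a_j|+2\min(u_j,p_j).$$

1) By (3.3), $|a_{j+1}|\leqslant2^{5-j}+|a_j|+2\delta$. Moreover, $\max(|u_j|,|p_j|)\leqslant|a_j|+\delta$. The claim follows by summation.

2) Since $|\min(u_j,p_j)|\leqslant\delta$, induction gives $|a_j|\leqslant2^{6-j}+2(j-1)\delta$, and the same holds for $a_j'$. Set $\chi_j:=1$ if $p_j,p_j'\leqslant\delta$ and $\chi_j:=-1$ otherwise. At both points, $\chi_ja_j\geqslant-2\delta$ and $|u_j+p_j-\chi_ja_j|\leqslant2\delta$. The first inequality gives $|a_N-a_N'|\leqslant2^{6-N}+2N\delta$. The second gives $|a_j-a_j'|\leqslant|a_{j+1}-a_{j+1}'|+4\delta$. It remains to recall that $a_1=t$. $\square$

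### The folding problem

This problem has dimension $N+1$ and depends on a parameter $\lambda>0$. Its variable is $x=(x_0,W^{1/2}u)$, and $t:=\lambda x_0-32$. We define $w=Mx+q$ as the gradient with respect to $x$ of

$$\tfrac12u^{\mathsf T}Gu-(te+b)^{\mathsf T}Wu+\tfrac12H(t-64)^2.$$

Thus $w=(w_0,W^{1/2}v)$, with

$$w_0=\lambda H\big(t-64-e^{\mathsf T}Wu/H\big),\qquad v=p+W^{-1}(L-\mathrm{Id})^{\mathsf T}Wu. \tag{3.4}$$

At $x=0$, we have $t=-32$ and $v_j=2^{6-j}$. Hence zero is not on a kink and $F(0)=(-96\lambda H,0,\dots,0)$.

**Lemma 3.2 (two properties of the folding problem)**

1. *The matrix $M$ is symmetric positive definite. If $\lambda=H^{-1/2}$, then $\|M-\mathrm{Id}\|\leqslant2\varepsilon$.*
2. *Suppose that $\min(|u_j|,|v_j|)\leqslant\varepsilon$ for all $j$, and that $|t|\leqslant32$ or $w_0=0$. Then $\|v-p\|_\infty\leqslant\varepsilon$ and $|e^{\mathsf T}Wu|/H\leqslant1$.*

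Proof. 1) For $\lambda=H^{-1/2}$, the diagonal blocks of $M$ are $1$ and $W^{-1/2}GW^{-1/2}$. The off-diagonal block $-H^{-1/2}W^{1/2}e$ has norm at most $(2/T)^{1/2}\leqslant\varepsilon$, so that (3.1) gives the bound. Other values of $\lambda$ give congruent matrices.

2) In both cases, $|t|\leqslant64+2\|u\|_\infty/T$. Lemma 3.1(1), with $\delta=\varepsilon+4\|u\|_\infty/T$, yields

$$\|u\|_\infty\leqslant96+2N\varepsilon+(8N+2)\|u\|_\infty/T.$$

Hence $\|u\|_\infty\leqslant100$, and (3.2) concludes. $\square$

### The gated problem

The four gates are indexed by $i\in[1:4]$, and these indices are taken modulo $4$. The gates interact through

$$A:=\begin{pmatrix}8&4&7&-4\\-4&8&4&7\\7&-4&8&4\\4&7&-4&8\end{pmatrix}\qquad\text{and}\qquad\omega:=A\xi-120e,\quad\xi\in\mathbb R^4.$$

With $\Sigma:=\operatorname{Diag}(1,-1,1,-1)$, the matrix $\Sigma A$ is symmetric. Furthermore, $\|A\|\leqslant23$ and

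$$\xi^{\mathsf T}A\xi=8\|\xi\|^2+14(\xi_1\xi_3+\xi_2\xi_4)\geqslant\|\xi\|^2.$$

For $O\subseteq[1:4]$, let $\xi^O$ be the vector $\xi$ such that $\omega_i=0$ for $i\in O$ and $\xi_i=0$ for $i\notin O$. Let $\omega^O$ be the corresponding value of $\omega$. We call *standard* the eight sets

$$\mathcal T_i:=\{i+1,i+2,i+3\}\qquad\text{and}\qquad\mathcal P_i:=\{i+2,i+3\}.$$

Direct substitution gives the following values, with the components listed in the order $(i,i+1,i+2,i+3)$:

$$\begin{array}{lll}O=\mathcal T_i:&\xi^O=(0,-4,3,20),&\omega^O=(-195,0,0,0),\\[2pt] O=\mathcal P_i:&\xi^O=(0,0,6,18),&\omega^O=(-150,30,0,0).\end{array} \tag{3.5}$$

From now on, the folding parameter is $t:=\xi_1-\xi_3=h^{\mathsf T}\xi$, where $h:=(1,0,-1,0)$. Its values at $\xi^{\mathcal T_i}$ and $\xi^{\mathcal P_i}$ are the endpoints of the interval $J_i$ given by

$$J_1=[-6,-3],\qquad J_2=[18,24],\qquad J_3=[3,6],\qquad J_4=[-24,-18].$$

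For every $i$, the distance between $J_{i-1}$ and $J_i$ is at least $12$.

Gate $i$ consists of two vectors $X_i,Y_i\in\mathbb R^{2N}$ linked by

$$X_i-Y_i=g_i,\qquad\text{where } g_i:=H\xi_ie+z. \tag{3.6}$$

The variable of the problem is $x:=(W^{1/2}u,X_1,Y_2,X_3,Y_4)\in\mathbb R^{9N}$. The vectors $Y_1,X_2,Y_3,X_4$ are regarded as functions of $(x,\xi)$ through (3.6). Consider the quadratic function

$$\begin{aligned}Q(x,\xi):={}&\tfrac12u^{\mathsf T}Gu-(te+b)^{\mathsf T}Wu+\tfrac12\sum_i\|Y_i\|^2+Y_2^{\mathsf T}g_2+Y_4^{\mathsf T}g_4\\&+\varepsilon H\big(\tfrac12\xi^{\mathsf T}\Sigma A\xi-120\,e^{\mathsf T}\Sigma\xi\big).\end{aligned}$$

Write $Y_1-Y_2+Y_3-Y_4=(f',f'')\in\mathbb R^N\times\mathbb R^N$. The derivative of $Q$ through $g_i$ is $-\Sigma_{ii}Y_i$. It follows that

$$\nabla_xQ=(W^{1/2}v,Y_1,X_2,Y_3,X_4),$$

where

$$v=p+W^{-1}\big[(L-\mathrm{Id})^{\mathsf T}Wu-f'-L^{\mathsf T}f''\big], \tag{3.7}$$

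and that $\nabla_\xi Q=0$ is equivalent to

$$e^{\mathsf T}Y_i=\varepsilon\omega_i-h_i\,e^{\mathsf T}(Wu-f'')/H,\qquad i\in[1:4]. \tag{3.8}$$

The *gated problem* is defined by eliminating $\xi$ with (3.8) and setting $Mx+q:=\nabla_xQ$. Its complementary pairs are, up to positive factors, the pairs $(u_j,v_j)$ and $(X_{ij},Y_{ij})$.

**Lemma 3.3 (the matrix of the gated problem)** *The equations (3.8) determine $\xi$ as an affine function of $x$. The matrix $M$ is symmetric positive definite, and $(M,q)$ is computable in time polynomial in $N$.*

Proof. Let $Q_0$ be the homogeneous part of $Q$, obtained by replacing $b$ and $120$ by zero. We make the same replacement in all the formulas used in this proof. Suppose that $\nabla_\xi Q_0(x,\xi)=0$. For even $i$, (3.8) gives

$$Y_i^{\mathsf T}g_i=\varepsilon H\xi_i(A\xi)_i+Y_i^{\mathsf T}z.$$

With $\|Y\|^2:=\sum_i\|Y_i\|^2$, we obtain

$$x^{\mathsf T}\nabla_xQ_0=2Q_0=u^{\mathsf T}Gu-2t\,e^{\mathsf T}Wu+\|Y\|^2+2z^{\mathsf T}(Y_2+Y_4)+\varepsilon H\,\xi^{\mathsf T}A\xi.$$

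Set $\tilde u:=W^{1/2}u$. By (3.1), $u^{\mathsf T}Gu\geqslant\frac34\|\tilde u\|^2$. Since $t^2\leqslant2\|\xi\|^2$ and $\|L\|\leqslant2N$, we have

$$\begin{aligned}2|t\,e^{\mathsf T}Wu|&\leqslant\tfrac14\|\tilde u\|^2+16T^N\|\xi\|^2,\\ 2|z^{\mathsf T}(Y_2+Y_4)|&\leqslant\tfrac12\|Y\|^2+4\|z\|^2,\\ 4\|z\|^2&\leqslant36N^2\|u\|^2+16N\|\xi\|^2\leqslant\tfrac14\|\tilde u\|^2+16N\|\xi\|^2.\end{aligned}$$

As $\varepsilon H=\varepsilon^{-2}T^N\geqslant16T^N+16N+1$, it follows that

$$x^{\mathsf T}\nabla_xQ_0\geqslant\tfrac14\|\tilde u\|^2+\tfrac12\|Y\|^2+\|\xi\|^2. \tag{3.9}$$

For $x=0$, this forces $\xi=0$. Hence the block $\nabla^2_{\xi\xi}Q$ is nonsingular, and $M$ is its Schur complement in $\nabla^2Q$, which is symmetric. The left-hand side of (3.9) is $x^{\mathsf T}Mx$. By (3.6), the right-hand side vanishes only if $x=0$. Finally, the coefficients of $Q$ have $O(N^2)$ bits. $\square$

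An index set $I$ specifies which member of each complementary pair must vanish at $x^{(I)}$. Let $V_i$ be the set of the $j\in[1:2N]$ for which it imposes $X_{ij}=0$. For the other $j$, it imposes $Y_{ij}=0$. We say that gate $i$ is *open* if $V_i=\varnothing$ and *closed* otherwise. The next lemma shows that the value of $\xi$ at a target is essentially determined by which gates are open.

**Lemma 3.4 (standard targets)** *Suppose that the set $O$ of open gates of $I$ is standard. Then, at $x^{(I)}$,*

$$\|z\|_\infty\leqslant125,\qquad\|v-p\|_\infty\leqslant\varepsilon^2,\qquad\|\xi-\xi^O\|\leqslant3\varepsilon,\qquad|e^{\mathsf T}Y_i-\varepsilon\omega_i^O|\leqslant\varepsilon\quad\text{for all }i.$$

*In particular, $x^{(I)}$ does not solve the gated problem.*

Proof. Let $B:=\max(\|z\|_\infty,\max_i\|Y_i\|_\infty)$ and $\rho:=12NB/T$. By (3.2), (3.7) and (3.8),

$$\|v-p\|_\infty\leqslant\rho\qquad\text{and}\qquad|e^{\mathsf T}Y_i-\varepsilon\omega_i|\leqslant\rho.$$

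If gate $i$ is open, then $Y_i=0$ and $|\omega_i|\leqslant\rho/\varepsilon$. If it is closed, then $H\xi_i=-Y_{ij}-z_j$ for $j\in V_i$, so that $|\xi_i|\leqslant2B/H\leqslant\rho$. The vector $\Delta:=\xi-\xi^O$ thus satisfies

$$\|\Delta\|^2\leqslant\Delta^{\mathsf T}A\Delta=\sum_{i\in O}\Delta_i\omega_i+\sum_{i\notin O}\xi_i(A\Delta)_i\leqslant(2\rho/\varepsilon+46\rho)\|\Delta\|.$$

Therefore

$$\|\Delta\|\leqslant3\rho/\varepsilon,\qquad|t|\leqslant24+6\rho/\varepsilon,\qquad|e^{\mathsf T}Y_i-\varepsilon\omega_i^O|\leqslant70\rho. \tag{3.10}$$

It remains to bound $B$. For each $j$, one of $u_j$ and $v_j$ vanishes. Lemma 3.1(1) with $\delta=\rho$ then gives $\|z\|_\infty\leqslant56+7\rho/\varepsilon$. For a closed gate and $j\in V_i$, the number $Y_{ij}=-H\xi_i-z_j$ differs from the mean $e^{\mathsf T}Y_i/|V_i|$ by at most $2\|z\|_\infty$. Hence

$$\|Y_i\|_\infty\leqslant2\|z\|_\infty+195\varepsilon+70\rho\leqslant113+15\rho/\varepsilon.$$

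We get $B\leqslant113+180N\varepsilon^2B$. Thus $B\leqslant125$ and $\rho\leqslant1500N\varepsilon^3\leqslant\varepsilon^2$, and the estimates follow from (3.10).

By (3.5), some gate has $e^{\mathsf T}Y_i\leqslant-149\varepsilon$. Hence $x$ or $w$ has a negative component. $\square$

## 4 Lower bounds on the iterative complexity

### Line searches on the merit function

On the folding problem, a step that keeps the last $N$ residuals small cannot advance by much more than one piece.

**Lemma 4.1 (small residuals force small steps)** *Consider a run on the folding problem started at zero, and let $m<2^N$. Suppose that $F_j(x^k)\geqslant-\varepsilon$ for all $j\in[1:N]$ and $k\in[0:m]$. Then none of $x^0,\dots,x^m$ is the solution, and $\alpha_k<1$ for $k<m$.*

Proof. The assumption implies that $u^k,v^k\geqslant-\varepsilon e$. Set $\tau:=2^{6-N}+12N\varepsilon$ and observe that $(2^N-1)\tau<64$. We prove by induction on $k\leqslant m$ that

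$$-32\leqslant t^k\leqslant-32+k\tau\qquad\text{and}\qquad\min(u^k,v^k)\leqslant0.$$

This holds for $k=0$. If it holds for $k$, then lemma 3.2(2) and (3.4) give $w_0^k<0\leqslant x_0^k$. Hence $x^k$ is not the solution and $0\in I_k$. By the same lemma, the target has $\hat t\geqslant63$.

Let $k<m$ and let $x'$ be the point reached with the stepsize

$$\alpha':=\min\Big(\alpha_k,\ \frac{32-t^k}{\hat t-t^k}\Big)\in(0,1).$$

Since $x'$ lies between $x^k$ and $x^{k+1}$, we have $u',v'\geqslant-\varepsilon e$. In each pair $(u_j,v_j)$, the member that is set to zero at the target lies in $[-\varepsilon,0]$ at both $x^k$ and $x'$. Lemma 3.2(2) applies at these two points, and lemma 3.1(2) with $\delta=2\varepsilon$ gives $t^k<t'\leqslant t^k+\tau<32$. Therefore $\alpha'=\alpha_k$ and $x'=x^{k+1}$, which completes the induction. $\square$

**Proposition 4.2 (lower bound for line searches of any length)** *Let $n\geqslant11$, and consider the folding problem with $N=n-1$ and $\lambda=\varepsilon^2/H$. Any run started at zero that satisfies $\Theta(x^k)\leqslant4^n\Theta(0)$ for all $k$ needs at least $2^{n-1}$ iterations to reach the solution.*

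Proof. We have $\|F(x^k)\|\leqslant2^n\cdot96\varepsilon^2\leqslant\varepsilon$. Apply lemma 4.1 with $m=2^N-1$. $\square$

This covers the Harker and Pang algorithm, whatever its extra stepsizes are. It also covers the exact minimization of $\Theta$ along the Newton-min direction. For small extra stepsizes, no ill-conditioning is needed.

**Corollary 4.3 (a matrix close to the identity)** *Let $n\geqslant11$, and consider the folding problem with $N=n-1$ and $\lambda=H^{-1/2}$, so that $\|M-\mathrm{Id}\|\leqslant2\cdot16^{1-n}$. If its extra stepsizes are sufficiently small, the Harker and Pang algorithm started at zero needs at least $2^{n-1}$ iterations.*

Proof. Let $D$ be the diameter of the convex hull of zero and of all the points $x^{(I)}$. Assume that $\varepsilon_{\rm HP}\leqslant\varepsilon/(2^{N+1}D)$ at each iteration. Up to the first kink, $F$ is multiplied by $1-\alpha$ along the step, and each $F_j$ is $2$-Lipschitz. If $x^k$ is in the convex hull, it follows that

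$$F_j(x^{k+1})\geqslant\min(F_j(x^k),0)-2^{-N}\varepsilon.$$

Recall that $F_j(0)=0$ for $j\geqslant1$. By induction on $m<2^N$, we get $F_j(x^m)\geqslant-m2^{-N}\varepsilon$ for $j\geqslant1$; at each stage, lemma 4.1 shows that the previous stepsizes are less than one, so that $x^m$ is in the convex hull. The same lemma gives the conclusion. $\square$

### Arbitrary damping

We now study the sequences (2.1) for the gated problem, with $\alpha_k\in(0,1]$. A *state* is a triple $s=(u,v,\xi)$. It determines $t$, $p$, $z$ and the $g_i$, as well as the vector

$$y(s):=\big(W^{1/2}(u-v),\,g_1,\,-g_2,\,g_3,\,-g_4\big),$$

all of which are affine in $s$. By (3.6), $y^{(I)}=y(\hat s)$, where $\hat s$ is the state of $x^{(I)}$. If $y^0=y(s^0)$, we therefore have $y^k=y(s^k)$ with

$$s^{k+1}=(1-\alpha_k)s^k+\alpha_k\hat s^k.$$

The condition on $I_k$ in (2.1) means two things. First, the member of $(u_j,v_j)$ that is set to zero at the target is equal to $\min(u_j,v_j)$ at the current state. Second,

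$$\{j:g_{ij}<0\}\subseteq V_i\subseteq\{j:g_{ij}\leqslant0\}.$$

We monitor the quantities

$$R_i:=\sum_j\max(0,-g_{ij})\qquad\text{and}\qquad\mu:=\|\min(u,v)\|_\infty.$$

Gate $i$ is closed whenever $R_i>0$, and it is open whenever $g_i>0$. A state is called *regular* if

$$\|v-p\|_\infty\leqslant\varepsilon^2,\quad\|z\|_\infty\leqslant125,\quad\|\xi\|_\infty\leqslant21,\quad|t|\leqslant25,\quad\min(u,v)\leqslant0.$$

A regular state has $\mu\leqslant126$. An iteration is called *standard* if its set of open gates is standard.

Point 3 of the next lemma is the key estimate. It says that a closed gate records the residual created in the variables $(u,v)$.

**Lemma 4.4 (one iteration)** *Consider a standard iteration, with set of open gates $O$ and stepsize $\alpha\in(0,1]$, from a regular state $s$ to $s^+$. Then $s^+$ is regular and the following holds for each gate $i$.*

1. *If $i\in O$ and $\xi_i^O\geqslant3$, then $g_i^+>0$.*
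2. *If $i\notin O$, then $R_i^+\geqslant(1-\alpha)R_i+\alpha\varepsilon(\omega_i^O-1)$.*
3. *If $R_i\geqslant\varepsilon$, then $\mu^+\leqslant(1-\alpha)\mu+2R_i^++197\varepsilon$.*

Proof. The first four conditions of regularity are convex, and they hold at the target by lemma 3.4. The last one is preserved because one member of each pair is nonpositive and is multiplied by $1-\alpha$.

1) We have $g_i\geqslant0$ and, at the target, $\hat g_i\geqslant(2H-125)e>0$.

2) At the target, $\hat g_{ij}=-\hat Y_{ij}$ for $j\in V_i$, and $\hat Y_{ij}=0$ for $j\notin V_i$. Hence

$$R_i^+\geqslant-\sum_{j\in V_i}g_{ij}^+=(1-\alpha)R_i+\alpha\,e^{\mathsf T}\hat Y_i, \tag{4.1}$$

and lemma 3.4 applies.

3) Choose a pair with $\min(u_l,v_l)=-\mu$. Its member that is set to zero at the target moves from $-\mu$ to $-(1-\alpha)\mu$. Let $z_c$ be the corresponding component of $z$, that is, $u_l$ or $p_l$. By regularity,

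$$z_c\leqslant-\mu+\varepsilon^2\leqslant\min_jz_j+2\varepsilon^2\qquad\text{and}\qquad z_c^+\geqslant-(1-\alpha)\mu-\varepsilon^2.$$

Since $R_i\geqslant\varepsilon$, some component of $g_i$ is at most $-\varepsilon/(2N)$. Thus $g_{ic}\leqslant-\varepsilon/(2N)+2\varepsilon^2<0$, and $c\in V_i$.

By the equality in (4.1), lemma 3.4 and (3.5), we have $\sum_{j\in V_i}g_{ij}^+\leqslant196\varepsilon$. The terms with $j\neq c$ add up to at least $-R_i^+$, so that $g_{ic}^+\leqslant196\varepsilon+R_i^+$. For every $j$, it follows that

$$z_j^+=z_c^++g_{ij}^+-g_{ic}^+\geqslant-(1-\alpha)\mu-\varepsilon^2-2R_i^+-196\varepsilon.$$

The claim follows from the regularity of $s^+$. $\square$

Set $K:=2^{N-9}$. A *checkpoint of type $i$* is a regular state such that

$$g_{i+1}>0,\quad g_{i+2}>0,\quad R_i\geqslant10\varepsilon,\quad\operatorname{dist}(t,J_{i-1})\leqslant2,\quad\mu\leqslant1000K\varepsilon.$$

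We show that the states can only go from one checkpoint to the next, unless the stepsizes violate the condition

$$\prod_{l=k}^{k+K-1}(1-\alpha_l)\leqslant\varepsilon\qquad\text{for all }k\geqslant0. \tag{4.2}$$

**Lemma 4.5 (from one checkpoint to the next)** *Assume (4.2), and let $s^{k_0}$ be a checkpoint of type $i$. Let $k_1$ be the first index $k>k_0$ with $R_i^k<\varepsilon$, or $k_1=\infty$ if there is none. Then all the iterations $k$ with $k_0\leqslant k<k_1$ are standard. If $k_1$ is finite, $s^{k_1}$ is a checkpoint of type $i+1$.*

Proof. *Step 1: the open gates.* Gate $i$ is closed for $k_0\leqslant k<k_1$. At $k_0$, gates $i+1$ and $i+2$ are open, so the set of open gates is $\mathcal P_{i-1}=\{i+1,i+2\}$ or $\mathcal T_i$. Points 1 and 2 of lemma 4.4, together with (3.5), give the following transitions.

- After an iteration with $\mathcal P_{i-1}$, gates $i+1$ and $i+2$ are open. Since $R_i^+\geqslant(1-\alpha)R_i+29\alpha\varepsilon$, the bound $R_i\geqslant10\varepsilon$ is preserved. The next set is $\mathcal P_{i-1}$ or $\mathcal T_i$.
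- After an iteration with $\mathcal T_i$, we have $g_{i+2},g_{i+3}>0$. Unless $k_1$ is reached, the next set is $\mathcal T_i$ or $\mathcal P_i$.
- After an iteration with $\mathcal P_i$, we have $g_{i+2},g_{i+3}>0$ and $R_{i+1}>0$. Unless $k_1$ is reached, the next set is $\mathcal P_i$.

This proves the first claim, and shows that all these states are regular.

Assume from now on that $k_1$ is finite. By the first transition, some iteration before $k_1$ uses $\mathcal T_i$. Let $k'$ be the first one. The targets of the iterations from $k_0$ to $k'-1$ have their value of $t$ within $6\varepsilon$ of $J_{i-1}$. Hence

$$R_i^{k'}\geqslant10\varepsilon\qquad\text{and}\qquad\operatorname{dist}(t^{k'},J_{i-1})\leqslant2. \tag{4.3}$$

*Step 2: the residuals.* For $k\in[k_0:k_1]$, set $\pi_k:=\prod_{l=k}^{k_1-1}(1-\alpha_l)$, which is nondecreasing in $k$ and equals $1$ for $k=k_1$. Iterating lemma 4.4(2) gives

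$$\varepsilon>R_i^{k_1}\geqslant\pi_kR_i^k-196\varepsilon(1-\pi_k). \tag{4.4}$$

In particular, $\pi_kR_i^k\leqslant197\varepsilon$. Multiplying the inequality of lemma 4.4(3) by $\pi_{k+1}$, we obtain

$$\pi_{k+1}\mu^{k+1}\leqslant\pi_k\mu^k+600\varepsilon\qquad\text{for } k_0\leqslant k<k_1.$$

Let $l\in[k_0:k_1]$. If $l-k_0\leqslant K$, we sum these inequalities from $k_0$. Otherwise we sum them from $l-K$, and use $\pi_{l-K}\mu^{l-K}\leqslant126\varepsilon$, which follows from (4.2). In both cases,

$$\pi_l\mu^l\leqslant\pi_{k_0}\mu^{k_0}+750K\varepsilon. \tag{4.5}$$

*Step 3: $\pi:=\pi_{k'}$ is at most $1/50$.* Suppose the contrary. Then $k_1-k'<K$ by (4.2). With $\delta:=10^5K\varepsilon$, inequality (4.5) gives $\mu^l+\varepsilon^2\leqslant\delta$ for all $l\in[k':k_1]$.

Lemma 3.1(2) then applies to any two consecutive states in this range. Indeed, both have $z\geqslant-\delta e$, and the member of $(u_j,v_j)$ that is set to zero at the target is nonpositive at both. Each iteration thus changes $t$ by at most $2^{6-N}+6N\delta\leqslant2^{7-N}$, so that

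$$|t^{k_1}-t^{k'}|\leqslant K2^{7-N}=\tfrac14.$$

On the other hand, (4.3) and (4.4) give $1>10\pi-196(1-\pi)$, whence $1-\pi>1/23$. The iterations from $k'$ to $k_1-1$ use $\mathcal T_i$ or $\mathcal P_i$. Therefore

$$t^{k_1}=\pi t^{k'}+(1-\pi)\bar t\qquad\text{for some $\bar t$ with }\operatorname{dist}(\bar t,J_i)\leqslant6\varepsilon. \tag{4.6}$$

By (4.3), $|\bar t-t^{k'}|\geqslant12-2-1=9$. Hence $|t^{k_1}-t^{k'}|>9/23>1/4$, a contradiction.

*Step 4: the new checkpoint.* By step 1, the state $s^{k_1}$ is regular and has $g_{i+2},g_{i+3}>0$. By (4.6) and step 3,

$$\operatorname{dist}(t^{k_1},J_i)\leqslant49\pi+6\varepsilon\leqslant2.$$

By (4.5) and $\pi_{k_0}\leqslant1/50$, we have $\mu^{k_1}\leqslant770K\varepsilon$.

It remains to bound $R_{i+1}^{k_1}$ from below. The state $s^{k_1}$ is a convex combination of $s^{k'}$, with weight $\pi$, of targets associated with $\mathcal T_i$, and of targets associated with $\mathcal P_i$. Let $\gamma$ be the total weight of the last ones.

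- If $\gamma\geqslant1/2$, we apply lemma 4.4(2) to gate $i+1$ over the iterations with $\mathcal P_i$, which are the last ones before $k_1$. This gives $R_{i+1}^{k_1}\geqslant29\gamma\varepsilon\geqslant10\varepsilon$.
- If $\gamma<1/2$, the targets associated with $\mathcal T_i$ have total weight at least $0.48$. By (3.5) and lemma 3.4, $\xi_{i+1}^{k_1}\leqslant21/50-4\cdot0.48+3\varepsilon<-1$. Hence $R_{i+1}^{k_1}\geqslant H-125\geqslant10\varepsilon$. $\square$

**Proposition 4.6 (lower bound for arbitrary damping)** *Let $n\geqslant91$, $N:=\lfloor(n-1)/9\rfloor$ and $K:=2^{N-9}$. One can compute, in time polynomial in $n$, a symmetric positive definite matrix $M\in\mathbb Q^{n\times n}$ and a vector $q\in\mathbb Q^n$ such that zero is not on a kink and the following holds.*

*Any damped run started at zero that converges to the solution contains $K$ consecutive iterations, made at points different from the solution, whose stepsizes add up to less than $3N$. In particular:*

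1. *every damped run started at zero needs at least $K\geqslant2^{n/9-10}$ iterations to reach the solution;*
2. *no run started at zero with all its stepsizes in $[3N/K,1]$ converges to the solution.*

Proof. We first choose an initial state for the gated problem. Take $\xi^0:=(7/3,1,-1,-1)$, so that $t^0=10/3\in J_3$. Let $u^0$ be the solution to $\min(u,Lu-t^0e-b)=0$, and set $v^0:=p^0$. Then $\mu^0=0$, and $\|z^0\|_\infty\leqslant36$ by lemma 3.1(1). Hence $g_1^0,g_2^0>0$ and $g_3^0,g_4^0\leqslant-(H-36)e$, so that $s^0$ is a checkpoint of type $4$.

The vector $y^0:=y(s^0)$ has no zero component. Indeed, by (3.3), each $u^0_j-v^0_j$ differs from $\pm10/3$ by a dyadic number. Let $(M,q)$ be the problem of dimension $n>9N$ that lemma 2.3 associates with the gated problem and $y^0$.

Consider a damped run on this problem, started at zero, that converges to the solution. Let $m$ be the first index whose target is the solution. None of $x^0,\dots,x^{m-1}$ is the solution. Keep $I_0,\dots,I_m$ and $\alpha_0,\dots,\alpha_{m-1}$, and continue the run with $\alpha_k=1$ for $k\geqslant m$.

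If the modified stepsizes satisfied (4.2), repeated use of lemma 4.5 would show that all the iterations of the induced sequence (2.1) are standard. By lemmas 3.4 and 2.3(2), no target would be the solution, contradicting the definition of $m$.

Hence some $K$ consecutive stepsizes satisfy $\prod_l(1-\alpha_l)>\varepsilon$. None of them equals $1$, so their indices are all less than $m$. Finally,

$$\sum_l\alpha_l\leqslant-\sum_l\ln(1-\alpha_l)<N\ln16<3N.$$

The two particular claims follow, since $N\geqslant n/9-1$. $\square$

The lower bound on the number of iterations is not caused by an exact coincidence in the data.

**Corollary 4.7 (stability of the lower bound)** *For all data and starting points in some neighborhood of the triple $(M,q,0)$ of proposition 4.6, every damped run needs at least $2^{n/9-10}$ iterations to reach the solution. This applies in particular to the scheme [9; algorithm 2.5].*

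Proof. Otherwise, there is a sequence of triples tending to $(M,q,0)$, each with a damped run that reaches its solution in fewer than $K$ iterations. Along a subsequence, these runs have the same length and the same index sets, and their stepsizes converge in $[0,1]$. The targets depend continuously on the data, and admissibility is a closed condition. After deleting the iterations whose stepsize tends to zero, the limit is a damped run for $(M,q)$ that reaches the solution from zero in fewer than $K$ iterations. This contradicts proposition 4.6. $\square$

## 5 Conclusion

On symmetric positive definite problems, the worst-case number of Newton-min iterations is $2^{\Omega(n)}$, even when the stepsizes in $(0,1]$ are chosen optimally for each instance. For optimally chosen positive stepsizes that do not increase the least-square merit function, it lies between $2^{n-1}$ and $2^n$ when $n\geqslant11$. These bounds confirm, for these two classes of rules, the expectation of Dussault, Frappier and Gilbert that the stepsizes alone cannot repair the worst-case behavior of the method. The obstacle comes from the Newton-min directions, since interior point methods solve the same problems in polynomial time [19].

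Two questions remain open. The best constant in the exponent for arbitrary damping lies between $1/9$ and $1$. We also do not know whether an exponential bound holds when stepsizes larger than one are allowed without any control of the merit function, since lemmas 4.4 and 4.5 rely on $1-\alpha_k\geqslant0$. This question may be delicate, as the behavior of the method is already intricate with unit stepsizes [4].
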